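# Hiding the Network but Not the Equilibrium: Error Floors for Distributed Nash Equilibrium Seeking in Quadratic Network Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Ding, Leng, Ren and Shi proposed distributed algorithms for linear quadratic network games that aim to hide the payoffs and the influence network from an eavesdropper. Their mean-square error bounds scale as $(\mu/\epsilon)^2$, where $\mu$ is the adjacency radius and $\epsilon$ is the privacy budget. We ask how far the error can fall if privacy is required only between games with the same equilibrium. A trusted center meets this requirement with zero error. We show that players who share no secret, and whose messages are all overheard, face an error floor. We consider nonnegative influence matrices with row sums at most $\rho<1$ and let $\mu\to0$ with the other parameters fixed. If the Kullback–Leibler divergence between transcripts at distance $d\le\mu$ is limited to $\frac12(\epsilon d/\mu)^2$, the minimax error for $n\ge4$ players is**

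$$\exp\Big(-(1+o(1))\,\frac{(1-\rho^2)^2}{1+\rho^2}\,\frac{\epsilon^2}{\mu^2}\Big).$$

**Under $(\epsilon,\delta)$-differential privacy with $\epsilon,\delta>0$ and $\epsilon^2+\delta\le10^{-6}$, it is $\exp(-\Theta(\mu^{-2}))$. Under pure differential privacy with $\epsilon\le1$, it remains of order $(\mu/\epsilon)^2$. The lower bounds allow arbitrary real-valued messages and any number of rounds.**

***Index Terms*—Differential privacy, distributed computation, linear quadratic network game, minimax lower bound.**

## I. Introduction

In a linear quadratic network game, each player knows her marginal benefit and the weights with which the others influence her. The Nash equilibrium solves a linear system of which each player holds one row [2]. The weights describe social or commercial relations, and the players may wish to keep them secret while they compute.

Wang et al. [1] studied this problem against an eavesdropper who hears every link. Two features of their formulation motivate this paper: every player is to obtain the *whole* equilibrium, and the *influence network* is private. Their privacy definition also hides small changes of the equilibrium itself, which by itself forces an error. Yet the equilibrium is handed to all players and is often observable once it is played. It imposes only $n$ equations on $n^2$ private parameters, so it leaves the network almost undetermined.

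It is therefore natural to give up the secrecy of the equilibrium and protect everything else. A center could then publish the exact equilibrium. Any error that remains is caused by distributed computation alone, and we determine its size.

### A. Related Work

Private distributed optimization and equilibrium seeking usually perturb the messages [4], [5] or the payoffs [1], [6]. Exact convergence is impossible for private average consensus [7], and accuracy lower bounds are known for polymatrix games [8]. These arguments compare adjacent problems with *different* solutions, so they give no bound in our setting. Exact convergence is obtained in [9] under a more restrictive adjacency. As observed in [8], that guarantee leaves the payoffs unprotected near the equilibrium, which for a quadratic game means everywhere. In [10], an eavesdropper is shown to recover the private equations from two particular linear solvers.

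Restricting adjacency to data that agree on a published statistic goes back to [11], and privacy on affine manifolds is developed in [12]. The games with a given equilibrium do lie in an affine manifold, but the players do not know which one until they have finished computing. The closest conceptual precedent is the study of information revealed beyond the output of a two-party protocol [13], [14], which concerns finite input sets. We know of no published accuracy lower bound for distributed equilibrium computation under same-equilibrium adjacency.

We borrow several ideas: privacy budgets that scale with distance [15], Fisher information as a measure of leakage [16], separately concave potentials for interactive protocols [17], [18], Hellinger processes [19], and geometrically decaying noise [4].

### B. Contributions

*Problem Definition:* We keep the game, the eavesdropper and the distance between games from [1]. We require privacy only for adjacent games with a common equilibrium.

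*Algorithm:* The players release one noisy copy of the network and use it only as a preconditioner. They then exchange noisy residuals. Between games with a common equilibrium, the sensitivity of a residual is proportional to the current error, so the noise can shrink with the error.

*Privacy vs Accuracy:* Our main result is a lower bound that matches this algorithm, including the constant in the exponent, for a Kullback–Leibler budget and $n\ge4$ (Theorems 1 and 2). A second argument gives a floor $\exp(-\Theta(\mu^{-2}))$ under approximate differential privacy with small parameters (Theorem 3). Under pure differential privacy with $\epsilon\le1$, the order $(\mu/\epsilon)^2$ of [1] cannot be improved even with our weaker adjacency (Theorem 4).

### C. Paper Outline

Section II formulates the problem. Section III treats the Kullback–Leibler budget, and Section IV treats approximate and pure differential privacy. Section V contains the proofs, and Section VI concludes.

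*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm. KL and TV denote Kullback–Leibler divergence and total variation distance, and $\mathrm H^2=\frac12\int(\sqrt p-\sqrt q)^2$ is the squared Hellinger distance. For a measure $\lambda$ on $\mathbb R$, its translate is $\lambda^x(B)=\lambda(B+x)$. The minimum of two measures is $\lambda\wedge\lambda'$.

## II. Problem Formulation

### A. Quadratic Network Games

Player $i\in\{1,\dots,n\}$, where $n\ge2$, chooses $a_i\ge0$ and receives

$$u_i=b_ia_i-\tfrac12a_i^2+\sum_{j\ne i}g_{ij}a_ia_j .$$

Her private data $\mathcal D_i$ consist of $b_i$ and row $i$ of $G=[g_{ij}]$. Fix $0<\rho<1$. Let $\mathbb G$ be the set of nonnegative matrices with zero diagonal and row sums at most $\rho$. The game $\mathcal D=(b,G)$ ranges over $\mathbb D=[0,1-\rho]^n\times\mathbb G$. Its unique equilibrium is

$$a^*=Mb\in[0,1]^n,\qquad M=(I-G)^{-1}.$$

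Thus Assumptions 1 and 2 of [1] hold. We write $h_i^\top$ for row $i$ of $I-G$, and we set

$$\Lambda=\frac{1+\rho^2}{(1-\rho^2)^2}.$$

Note that $1\le\Lambda\le(1-\rho)^{-2}\le2\Lambda$.

### B. Distributed Computing with Privacy Beyond the Equilibrium

The players hold independent private random seeds. A *distributed algorithm* has an arbitrary finite horizon $T$. At step $t$, a prescribed player $i_t$ sends a message $y_t$ in a standard Borel space. The message is a measurable function of her data, her seed and all earlier messages. At the end, each player $i$ computes an estimate $x_i\in\mathbb R^n$ from her data, her seed and the transcript. She need not announce it. The error of the algorithm is

$$\sup_{\mathcal D\in\mathbb D}\ \max_i\ \mathbb E\|x_i-a^*\|^2 .$$

The eavesdropper sees the transcript, whose law is denoted $P_{\mathcal D}$. The model covers simultaneous messages and public coins. It is also equivalent to communication over any connected graph, since relaying an overheard message reveals nothing new.

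Two games are *equivalent* if they have the same equilibrium. As in [1], their distance is $d=\|\mathrm{vec}(\mathcal D-\mathcal D')\|_1$.

**Definition 1.** *Consider all pairs of equivalent games $\mathcal D,\mathcal D'\in\mathbb D$ at distance $d\le\mu$.*

*(i) An algorithm is $\epsilon$-KL private beyond the equilibrium if every such pair satisfies*

$$\mathrm{KL}(P_{\mathcal D}\|P_{\mathcal D'})\le\tfrac12(\epsilon d/\mu)^2 .$$

*(ii) It is $(\epsilon,\delta)$-differentially private beyond the equilibrium if every such pair satisfies $P_{\mathcal D}(R)\le e^\epsilon P_{\mathcal D'}(R)+\delta$ for all events $R$.*

Let $\mathcal E_{\rm KL}(\epsilon,\mu)$ and $\mathcal E_{\rm DP}(\epsilon,\delta,\mu)$ be the infimum errors under (i) and (ii).

Write $\mathcal Y_t$ for the $\sigma$-field of the first $t$ messages. We use two standard facts. Both follow by induction on $t$, because each message depends only on the past and on one player's data and seed.

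**(F1)** Given the game and the past, the law of $y_t$ is a kernel $K_t(\cdot\,|\,y_{<t},\mathcal D_{i_t})$ that involves only the speaker's data. Likewise, the law of $x_i$ given the game and the transcript involves only $\mathcal D_i$.

**(F2)** If the $\mathcal D_i$ are drawn independently, the players' pairs of data and seed remain independent given $\mathcal Y_t$. Step $t$ changes only the speaker's conditional law.

### C. Model Rationale

Definition 1(ii) with $\delta=0$ is the requirement of [1], restricted to equivalent games. Definition 1(i) is the guarantee of Gaussian noise with standard deviation $\mu/\epsilon$. It also holds for any mechanism that is $(\epsilon d/\mu)$-differentially private at every distance $d\le\mu$, as Laplace mechanisms are, because $\epsilon$-differential privacy implies $\mathrm{KL}\le\epsilon^2/2$ [20].

The restriction to equivalent games is a real relaxation. An adversary who already knows $G$ can infer $b$ from the equilibrium. The notion is suited to the situation of [3], in which actions are observable and the adversary wants to learn the network.

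## III. Kullback–Leibler Privacy

### A. The Algorithm

---

**Algorithm 1** Preconditioned Randomized Residual Algorithm

**Input:** $\sigma\in(0,1/2)$ and $T=\lfloor(1-\sigma^{1/10})/(\Lambda\sigma^3)\rfloor$.

**Initialize:** Player $i$ broadcasts $g_{ij}+\sigma^{3/4}\xi_{ij}$ for $j\ne i$, where the $\xi_{ij}$ are independent with density proportional to $e^{-\xi^4}$. Everyone computes the Euclidean projection $\hat G$ of the broadcast matrix onto the public set $\mathbb G$, and sets $\hat M=(I-\hat G)^{-1}$ and $x(0)=0$.

**For** $t=0,\dots,T-1$:

1. Player $i$ draws a fresh $\nu_i(t)\sim\mathcal N(0,1)$ and broadcasts
$$y_i(t)=b_i-h_i^\top x(t)+\sqrt{(1-\sigma)^t/\sigma}\;\nu_i(t).$$
2. Everyone sets $x(t+1)=x(t)+\sigma\hat M y(t)$.

**Output:** $x(T)$ at every player.

---

The noiseless part of $y_i(t)$ equals $h_i^\top(a^*-x(t))$, so it varies less and less across equivalent games as $x(t)$ converges. The light tails of $\xi_{ij}$ make the probability of a poor preconditioner much smaller than the target error.

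### B. Main Results

**Theorem 1.** *Fix $n\ge2$, $\rho\in(0,1)$ and $\epsilon>0$. For all sufficiently small $\mu$, Algorithm 1 with $\sigma=\mu/\epsilon$ is $\epsilon$-KL private beyond the equilibrium. As $\mu\to0$, its error is at most*

$$\exp\Big(-(1-o(1))\frac{\epsilon^2}{\Lambda\mu^2}\Big).$$

No choice of dynamics, noise or horizon gives a better exponent.

**Theorem 2.** *Let $n\ge4$, $\rho\in(0,1)$ and $0<\mu\le\epsilon$. Then*

$$\mathcal E_{\rm KL}(\epsilon,\mu)\ge\frac1{13000}\Big(\frac\mu\epsilon\Big)^4\exp\Big(-\frac{\epsilon^2}{\Lambda\mu^2}\Big).$$

*Consequently, for fixed $n\ge4$, $\rho$ and $\epsilon$,*

$$\lim_{\mu\to0}\ \frac{\mu^2}{\epsilon^2}\,\ln\frac1{\mathcal E_{\rm KL}(\epsilon,\mu)}=\frac{(1-\rho^2)^2}{1+\rho^2}.$$

The proof rests on an exchange rate. A message that adds one unit of Fisher information about $b_i$ leaks at least $\mathrm{Var}(a_j^*)$ units about $g_{ij}$, where the variance is the speaker's current uncertainty about $a_j^*$. A player can therefore be precise cheaply only after the others have been precise. When two groups of players wait for each other in this way, each constant-factor gain in accuracy costs a fixed amount of privacy.

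### C. An Example

The hardest network consists of two separate couples, $\{1,2\}$ and $\{3,4\}$, each with mutual influence close to $\rho$. The secret is whether a player is also weakly influenced by a member of the other couple. Adding players does not change the exponent.

The constant $1/\Lambda$ equals $0.45$ for $\rho=0.5$ and about $0.005$ for $\rho=0.95$. Strong peer effects thus greatly reduce the number of correct digits that a given budget buys.

## IV. Approximate and Pure Differential Privacy

### A. Approximate Privacy

Definition 1(ii) gives no additional protection at distances much smaller than $\mu$. An algorithm may, for instance, send a noisy hash of its data, and then Fisher information can be infinite. We use a different argument, which counts the length scales that the transcript resolves.

**Theorem 3.** *Let $n\ge2$ and $\rho\in(0,1)$.*

*(i) For fixed $n$, $\rho$, $0<\epsilon\le1$ and $0<\delta\le1/e$, as $\mu\to0$,*

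$$\mathcal E_{\rm DP}(\epsilon,\delta,\mu)\le\exp\Big(-(1-o(1))\frac{\epsilon^2}{4\Lambda\mu^2\ln(1/\delta)}\Big).$$

*(ii) There are absolute constants $c,C>0$ such that, if $\epsilon^2+\delta\le10^{-6}$ and $0<\mu\le\min\{\rho,1-\rho\}$, then*

$$\mathcal E_{\rm DP}(\epsilon,\delta,\mu)\ge c\,\exp\Big(-C\,\frac{\epsilon^2+\delta}{\Lambda\mu^2}\Big).$$

### B. Pure Privacy

Pure privacy constrains even very unlikely transcripts. This removes the exponential gain.

**Theorem 4.** *Let $n\ge2$, $0<\epsilon\le1$ and $0<\mu\le\min\{\rho,(1-\rho)\epsilon\}$. There are an absolute constant $c>0$ and a constant $C_{n,\rho}$ such that*

$$c\,\Lambda\,\frac{\mu^2}{\epsilon^2}\le\mathcal E_{\rm DP}(\epsilon,0,\mu)\le C_{n,\rho}\,\frac{\mu^2}{\epsilon^2}.$$

*The upper bound is attained with privacy for all $\mu$-adjacent games.*

**Remark 1.** We prove this upper bound directly, because Algorithm 3 of [1] does not hide $G$ as written. Its projection set depends on the private row, and by [1, Eq. (33)] the projected matrix is $c_ih_ih_i^\top$ with $c_i>0$. The eavesdropper can remove the public consensus terms from the first two updates and subtract the results. This yields a multiple of $h_ih_i^\top(y_i(1)-y_i(0))$, which is almost surely a nonzero multiple of $h_i$. Since entry $i$ of $h_i$ is one, the row is recovered. Projecting onto a public set avoids this leak.

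## V. Proofs of Statements

### A. Proof of Theorem 1

**Lemma 1.** *For $G\in\mathbb G$, every row of $M$ satisfies $\sum_kM_{jk}^2\le\Lambda$.*

*Proof.* The identity $M=I+GM$ gives $M_{jk}\le\rho\max_lM_{lk}$ for $j\ne k$. Hence each column has its maximum on the diagonal, and $M_{jk}\le\rho M_{kk}$. Since $g_{kk}=0$, the same identity gives $M_{kk}\le1+\rho^2M_{kk}$. All entries therefore lie in $[0,m]$, where $m=1/(1-\rho^2)$. Each row sums to at most $1/(1-\rho)=(1+\rho)m$. Under these constraints, the sum of squares is largest at $(m,\rho m,0,\dots,0)$. □

In this subsection, implied constants depend only on $n,\rho,\epsilon$.

*Accuracy.* Put $z_t=(1-\sigma)^{-t/2}(x(t)-a^*)$. Then

$$z_{t+1}=Fz_t+\sqrt{\frac\sigma{1-\sigma}}\,\hat M\nu(t),\qquad F=\sqrt{1-\sigma}\,I-\frac{\sigma}{\sqrt{1-\sigma}}\hat M(\hat G-G).\tag{1}$$

So $\Sigma_t=\mathbb E[z_tz_t^\top|\xi]$ obeys

$$\Sigma_{t+1}=F\Sigma_tF^\top+\frac\sigma{1-\sigma}\hat M\hat M^\top .$$

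Call $\xi$ *good* if $\sigma^{3/4}|\xi_{ij}|\le\sigma^{1/8}$ for all $i\ne j$. For good $\xi$, both $\hat G-G$ and $\hat M-M$ are $O(\sigma^{1/8})$. Then $\|F\|^2\le1-\sigma/2$ for small $\sigma$, so $\|\Sigma_t\|=O(1)$. Lemma 1 now gives

$$[\Sigma_{t+1}]_{jj}\le(1-\sigma)[\Sigma_t]_{jj}+\sigma\big(\Lambda+O(\sigma^{1/8})\big).$$

Since $[\Sigma_0]_{jj}\le1\le\Lambda$, we get $[\Sigma_t]_{jj}\le\Lambda+O(\sigma^{1/8})$ for all $t$.

For arbitrary $\xi$, the inclusion $\hat G\in\mathbb G$ gives $\|\hat M\|=O(1)$ and $\|F\|\le1+O(\sigma)$. Hence $\|\Sigma_t\|\le e^{O(\sigma^{-2})}$ for $t\le T$. The probability that $\xi$ is not good is $O(\exp(-\sigma^{-5/2}))$. Therefore

$$\mathbb E\,[z_t]_j^2\le\Lambda+O(\sigma^{1/8})\qquad\text{for all $j$ and all }t\le T.\tag{2}$$

The error is thus $O(e^{-\sigma T})$, which is the claimed bound.

*Privacy.* Take equivalent games at distance $d\le\mu=\epsilon\sigma$, and put $\Delta=G-G'$. Shifting one $\xi_{ij}$ by $s$ has divergence

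$$\mathbb E[(\xi_{ij}+s)^4-\xi_{ij}^4]=6s^2\mathbb E\xi_{ij}^2+s^4\le3s^2+s^4,$$

because $\mathbb E\xi_{ij}^4=1/4$. The initial broadcast therefore contributes at most

$$3d^2\sigma^{-3/2}+d^4\sigma^{-3}\le\frac{d^2}{\sigma^2}\big(3\sigma^{1/2}+\epsilon^2\sigma\big).\tag{3}$$

Given the past, the means of $y(t)$ in the two games differ by $\Delta(x(t)-a^*)$. Round $t$ thus contributes $\frac\sigma2\mathbb E\|\Delta z_t\|^2$. By Minkowski's inequality and (2), this is at most $\frac\sigma2d^2(\Lambda+O(\sigma^{1/8}))$. The chain rule gives

$$\mathrm{KL}(P_{\mathcal D}\|P_{\mathcal D'})\le\frac{d^2}{2\sigma^2}\big(1-\sigma^{1/10}+O(\sigma^{1/8})\big),$$

which is at most $d^2/(2\sigma^2)$ for small $\sigma$. □

### B. Proof of Theorem 2

For a real random variable $U$, define its Fisher information by

$$J(U)=\sup_{\varphi\in C_c^\infty(\mathbb R)}\mathbb E\big[2\varphi'(U)-\varphi(U)^2\big].\tag{4}$$

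It is finite exactly when $U$ has an absolutely continuous density $p$ with $\int p'^2/p<\infty$, and it then equals that integral [21, Theorem 4.2]. Write $J(U|Z)$ for the Fisher information of the conditional law, which is a function of $Z$. Formula (4) gives $\mathbb EJ(U|Z)\ge J(U)$. For bounded $U$, taking $\varphi$ affine on the support gives $\mathrm{Var}(U)\ge1/J(U)$.

The *sine prior* on $[u_0,u_0+\ell]$ has density $(2/\ell)\sin^2(\pi(u-u_0)/\ell)$ and Fisher information $4\pi^2/\ell^2$.

The next lemma is the exchange rate. It assumes no smoothness of the kernels.

**Lemma 2.** *Let $J(U)<\infty$ and let $Z$ be drawn from a kernel $K(\cdot|U)$. Let $Y$ be bounded and independent of $(U,Z)$, with variance $v>0$. For a sequence $\gamma\downarrow0$ and arbitrary kernels $K^\gamma$, put*

$$D_\gamma=\mathbb E\,\mathrm{KL}\big(K(\cdot|U)\,\|\,K^\gamma(\cdot|U+\gamma Y)\big).$$

*Then $v\,\big(\mathbb EJ(U|Z)-J(U)\big)\le\liminf 2D_\gamma/\gamma^2$.*

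*Proof.* By shifting the argument of $K^\gamma$, we may assume $\mathbb EY=0$. We may also assume that the lower limit is finite and, after passing to a subsequence, that it is a limit. Put $V=U+\gamma Y$. Pinsker's inequality gives

$$\mathbb E\,\mathrm{TV}\big(K(\cdot|U),K^\gamma(\cdot|V)\big)\to0.\tag{5}$$

Let $\varphi(u,z)$ be measurable, with $\varphi(\cdot,z)$ ranging over a finite subset of $C_c^\infty$. Define

$$\bar\varphi(u)=\int\varphi(u,z)K(dz|u),\qquad\psi_\gamma(u)=\int\varphi(u,z)K^\gamma(dz|u).$$

By (5), the bounded variable $\psi_\gamma(V)-\bar\varphi(U)$ tends to zero in probability.

Given $(U,Y)$, apply the inequality $\int f\,dK\le\mathrm{KL}(K\|K^\gamma)+\ln\int e^f dK^\gamma$ to $f=\gamma Y\varphi(V,\cdot)$. Expand the logarithm to second order and take expectations. Using (5) in the variance term, we obtain

$$\gamma\mathbb E[Y\varphi(V,Z)]\le D_\gamma+\gamma\mathbb E[Y\psi_\gamma(V)]+\frac{\gamma^2v}2\,\mathbb E\big[\varphi(U,Z)^2-\bar\varphi(U)^2\big]+o(\gamma^2).\tag{6}$$

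By Taylor's formula, the left side equals $\gamma^2v\,\mathbb E\,\partial_u\varphi(U,Z)+O(\gamma^3)$.

The density $p$ of $U$ has $p'\in L^1$, so $\|p(\cdot-s)-p+sp'\|_{L^1}=o(s)$. Consequently,

$$\mathbb E[Y\psi_\gamma(V)]=\int\psi_\gamma(u)\,\mathbb E[Yp(u-\gamma Y)]\,du=-\gamma v\int\psi_\gamma p'+o(\gamma).$$

The law of $V$ tends to that of $U$ in total variation. Hence

$$-2\int\psi_\gamma p'\le J(U)+\int\psi_\gamma^2\,p=J(U)+\mathbb E\bar\varphi(U)^2+o(1).$$

When we substitute these estimates into (6), the terms in $\bar\varphi$ cancel, leaving

$$v\,\mathbb E\big[2\partial_u\varphi(U,Z)-\varphi(U,Z)^2\big]\le vJ(U)+\lim 2D_\gamma/\gamma^2 .$$

The supremum in (4) can be taken over one fixed countable family whose first member is $0$. For each $z$, let $\varphi(\cdot,z)$ be the best of the first $N$ members for the law of $U$ given $Z=z$. Monotone convergence as $N\to\infty$ finishes the proof. □

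*The hard games.* Put $\sigma=\mu/\epsilon\le1$ and fix $0<r<\rho$. Set $g_{12}=g_{21}=g_{34}=g_{43}=r$, and set all other weights and all $b_k$ with $k>4$ to zero. Draw $b_1,\dots,b_4$ independently from the sine prior on $[\ell,2\ell]$, where $\ell=(1-\rho)\sigma^2/2$. Then every $a_j^*\le\sigma^2$. Write $J_{k,t}=J(b_k|\mathcal Y_t)$ and $J_0=4\pi^2/\ell^2$.

Let $i\mapsto i'$ be the matching $1\leftrightarrow3$, $2\leftrightarrow4$. Define symmetric coefficients $c_{13}=c_{24}=1$ and $c_{14}=c_{23}=r^2$, with all others zero. We have $a_3^*=(b_3+rb_4)/(1-r^2)$, and similarly for the other three players. By (F2), $a^*_{i'}$ is independent of $b_i$ given $\mathcal Y_t$, and

$$v_{i,t}:=\mathrm{Var}(a_{i'}^*|\mathcal Y_t)\ge\frac1{(1-r^2)^2}\sum_{k=1}^4\frac{c_{ik}}{J_{k,t}}.\tag{7}$$

*The budget of one player.* Fix $i\le4$. Raise $g_{ii'}$ from $0$ to $\gamma$ and replace $b_i$ by $b_i-\gamma a_{i'}^*$. For small $\gamma$, this is an equivalent game in $\mathbb D$ at distance at most $\gamma(1+\sigma^2)$. The divergence between the transcripts is therefore at most $\gamma^2\beta/2$, where $\beta=(1+\sigma^2)^2/\sigma^2$.

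Expand this divergence by the chain rule and average over the prior. By (F1), only the steps of player $i$ contribute. Conditionally on $\mathcal Y_{t-1}$, each of them has the form $D_\gamma$ of Lemma 2, with $U=b_i$ and $Y=-a_{i'}^*$. Put $\bar J_{i,t}=\mathbb E[J_{i,t}|\mathcal Y_{t-1}]\ge J_{i,t-1}$. Fatou's lemma and Lemma 2 give

$$\sum_{t:\,i_t=i}\mathbb E\big[v_{i,t-1}(\bar J_{i,t}-J_{i,t-1})\big]\le\beta.\tag{8}$$

The hypotheses of Lemma 2 hold by induction on $t$. Indeed, if all $J_{k,t-1}$ are finite, then $v_{i,t-1}>0$. The lower limit in the lemma is almost surely finite by Fatou's lemma, so $J_{i,t}$ is almost surely finite too.

*The potential.* For $x,y>0$, let

$$\Phi(x,y)=2\ln\max\{x,y\}+\frac{\min\{x,y\}}{\max\{x,y\}}-1 .$$

Its derivative in $x$ is $1/y$ for $x\le y$ and $2/x-y/x^2$ for $x\ge y$. So $\Phi$ is symmetric, concave in each variable separately, and satisfies $\partial_x\Phi\le1/y$. Also $\Phi(x,y)\ge\ln x+\ln y$, with equality when $x=y$. Define

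$$\Psi_t=\sum_{i\in\{1,2\}}\sum_{k\in\{3,4\}}c_{ik}\,\Phi(J_{i,t},J_{k,t}).$$

This is nonnegative, since $b_k\in[0,1]$ implies $J_{k,t}\ge1$. If player $i\le4$ speaks at step $t$, then Jensen's inequality and (7) give

$$\mathbb E[\Psi_t|\mathcal Y_{t-1}]-\Psi_{t-1}\le(\bar J_{i,t}-J_{i,t-1})\sum_k\frac{c_{ik}}{J_{k,t-1}}\le(1-r^2)^2v_{i,t-1}(\bar J_{i,t}-J_{i,t-1}).$$

Other speakers do not change $\Psi_t$. Summing over $t$ and using (8) for the four players,

$$(1+r^2)\sum_{k=1}^4\mathbb E\ln\frac{J_{k,T}}{J_0}\le\mathbb E\Psi_T-\Psi_0\le4(1-r^2)^2\beta .$$

By Jensen's inequality, some $k\le4$ therefore satisfies

$$\mathbb E\,\mathrm{Var}(b_k|\mathcal Y_T)\ge\mathbb E\frac1{J_{k,T}}\ge\frac1{J_0}\exp\Big(-\beta\,\frac{(1-r^2)^2}{1+r^2}\Big).$$

*The error.* Condition on the transcript and on the data and seeds of all players other than $k$. This fixes their outputs. By (F2), $a_k^*$ still has conditional variance $(1-r^2)^{-2}\mathrm{Var}(b_k|\mathcal Y_T)$. The error is at least the expectation of this variance. Letting $r\uparrow\rho$, we find that it is at least

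$$\frac{\sigma^4}{16\pi^2(1+\rho)^2}\,e^{-\beta/\Lambda}.$$

Finally, $\beta\le\sigma^{-2}+3$, $\Lambda\ge1$ and $64\pi^2e^3<13000$. This proves the lower bound, and the limit follows with Theorem 1. □

### C. Proof of Theorem 3

**Part (i).** Run Algorithm 1 with $\sigma=\mu/\epsilon_0$, where $\epsilon_0=\epsilon/(2\sqrt{\ln(1/\delta)})$. Theorem 1 gives the error. For privacy, it suffices to show that $\ln(dP_{\mathcal D}/dP_{\mathcal D'})$ exceeds $\epsilon$ with $P_{\mathcal D}$-probability at most $\delta$. All estimates below are uniform over equivalent adjacent pairs.

The log-likelihood ratio is $\mathcal L_0+\mathcal L_1+S/2$. Here $\mathcal L_0$ comes from the initial broadcast, and

$$X_t=\sqrt\sigma\,\Delta z_t,\qquad\mathcal L_1=\sum_{t<T}\nu(t)^\top X_t,\qquad S=\sum_{t<T}\|X_t\|^2 .$$

The divergence (3) tends to zero, so $\mathcal L_0\to0$ in probability.

Given a good $\xi$, the stacked vector $(X_t)$ is Gaussian and $\mathbb E[S|\xi]\le\epsilon_0^2+o(1)$. By (1), its centered part is a convolution of $\nu$ with operator norm $O(\sigma\mu\sum_k\|F\|^k)=O(\mu)$. A Gaussian vector satisfies $\mathrm{Var}\|X\|^2\le4\|\mathrm{Cov}X\|\,\mathbb E\|X\|^2$, so $\mathrm{Var}(S|\xi)=O(\mu^2)$. Hence $S\le1.1\epsilon_0^2$ with probability $1-o(1)$.

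Since $\mathbb E\exp(s\mathcal L_1-s^2S/2)=1$ for every $s$,

$$\mathbb P\big(\mathcal L_1>\tfrac34\epsilon,\ S\le1.1\epsilon_0^2\big)\le\exp\Big(-\frac{(3\epsilon/4)^2}{2.2\,\epsilon_0^2}\Big)\le\delta^{1.02}.$$

Moreover, $0.55\epsilon_0^2\le0.14\epsilon$. The log-likelihood ratio thus exceeds $\epsilon$ with probability at most $\delta^{1.02}+o(1)$, which is below $\delta$ for small $\mu$.

**Part (ii).** We first introduce a bounded substitute for Fisher information. Let $\lambda$ be a measure on $\mathbb R$ of mass at most one. Let $p,q$ be densities of $\lambda,\lambda^x$ with respect to a common dominating measure, and define

$$f_\lambda(x)=1-\int\frac{2pq}{p+q},$$

with $0/0=0$. Let $R_\lambda(r)$ be the average of $f_\lambda$ under the triangular density on $[-r,r]$.

**Lemma 3.** *(a) Removing mass $m$ from $\lambda$ increases $f_\lambda(x)$ by an amount in $[0,4m]$. If $\lambda$ is a probability measure, then $\mathrm{TV}(\lambda,\lambda^x)^2\le f_\lambda(x)\le2\mathrm H^2(\lambda,\lambda^x)$.*

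*(b) We have $R_\lambda(r)\ge R_\lambda(r/2)\ge0$. For $|z|\le Lr$,*

$$f_\lambda(z)\le16L^2\big[R_\lambda(r)-R_\lambda(r/2)\big]+7R_\lambda(r/2).$$

*Proof.* (a) The function $2pq/(p+q)$ is increasing and 2-Lipschitz in each argument. For probability measures, $f_\lambda(x)=\frac12\int(p-q)^2/(p+q)$. The lower bound follows from the Cauchy–Schwarz inequality, and the upper bound from $(\sqrt p+\sqrt q)^2\le2(p+q)$.

(b) Let $\lambda_0$ be the absolutely continuous part of $\lambda$, with Lebesgue density $p_0$. By (a), $f_\lambda\le f_{\lambda_0}$. Equality holds for almost every $x$, because by Fubini's theorem $\lambda$ gives zero mass to almost every translate of a Lebesgue null set.

Put $\phi_s=\sqrt2\,p_0e^{-sp_0}$. Then

$$1-f_{\lambda_0}(x)=\int_0^\infty\!\!\int\phi_s(u)\phi_s(u+x)\,du\,ds .$$

By Plancherel's theorem, there is a finite positive measure $\Omega$ such that

$$f_{\lambda_0}(x)=m_0+\int(1-\cos\omega x)\,\Omega(d\omega),\qquad m_0=1-\lambda_0(\mathbb R).$$

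With $\vartheta=\omega r/4$, averaging gives

$$R_\lambda(r/2)=m_0+\int\Big(1-\frac{\sin^2\vartheta}{\vartheta^2}\Big)d\Omega,\qquad R_\lambda(r)-R_\lambda(r/2)=\int\frac{\sin^4\vartheta}{\vartheta^2}\,d\Omega .$$

If $|\vartheta|\le1$, then $1-\cos\omega z\le8L^2\vartheta^2\le16L^2\sin^4\vartheta/\vartheta^2$, since $\sin^41>1/2$. If $|\vartheta|>1$, then $1-\cos\omega z\le2\le7(1-\sin^2\vartheta/\vartheta^2)$. Integrating proves the claim. □

*Step 1: the hard games.* Set $g_{12}=g_{21}=\rho$, and set all other weights and all $b_k$ with $k>2$ to zero. Draw $b_1,b_2$ independently from the sine prior on $[0,\ell]$, where $\ell=(1-\rho)/2$. Put $\gamma=\mu/4$. The alternative game has both weights equal to $\rho-\gamma$ and, for $\{i,k\}=\{1,2\}$,

$$b_i'=b_i+\gamma a_k^*=\frac{\gamma}{1-\rho^2}(b_k+Lb_i),\qquad L=\rho+\frac{1-\rho^2}\gamma.\tag{9}$$

It lies in $\mathbb D$, is equivalent to the original game, and is at distance at most $3\gamma\le\mu$. Also $1\le L\le9(1-\rho)/\mu$.

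Fix $b$, and let $p,q$ be densities of the two transcript laws. Where $p\ge q$,

$$(\sqrt p-\sqrt q)^2\le2(p-e^\epsilon q)_++2(e^{\epsilon/2}-1)^2q,$$

and the symmetric bound holds elsewhere. Privacy therefore gives $\mathrm H^2\le2(\epsilon^2+\delta)$.

*Step 2: leakage along the transcript.* Let $\chi_t$ be the squared Hellinger distance between the two kernels used at step $t$. It is a function of $(b,y_{<t})$. Let $S_t$ be the event $\sum_{s\le t}\chi_s\le1$, and put $\eta=20(\epsilon^2+\delta)$. We claim that, under the original game,

$$\mathbb P(S_T^c)\le\eta,\qquad\mathbb E\sum_t\chi_t1_{S_t}\le\eta.\tag{10}$$

Fix $b$. Let $Z_t$ be the square root of the likelihood ratio of the alternative game to the original game for the first $t$ messages, using the absolutely continuous part. Then $\mathbb E[Z_t|y_{<t}]=Z_{t-1}(1-\chi_t)$, so

$$\mathbb E\sum_tZ_{t-1}\chi_t=1-\mathbb EZ_T=\mathrm H^2 .$$

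Doob's inequality for the submartingale $(1-Z_t)_+^2$ gives $\mathbb P(\min_tZ_t<1/2)\le8\mathrm H^2$. Outside this event, $\sum_t\chi_t\le2\sum_tZ_{t-1}\chi_t$. Thus $\mathbb E\min\{1,\sum_t\chi_t\}\le10\mathrm H^2\le\eta$. Averaging over $b$ proves (10).

*Step 3: discarding exceptional values.* Let $Q_{i,t}$ be the law of $b_i$ given $\mathcal Y_t$. Call a value $u$ *retained at time $t$* if

$$\mathbb P(S_T^c\,|\,b_i=u,\mathcal Y_s)\le1/8\quad\text{for all }0\le s\le t .$$

Let $\lambda_{i,t}$ be the restriction of $Q_{i,t}$ to the retained values. By Doob's inequality, the true $b_i$ is ever discarded with probability at most $8\eta$. So the expected total mass discarded, over all times and both players, is at most $16\eta$.

*Step 4: the cost of one message.* Call a scale $r$ *unresolved at time $t$* if $\mathrm{TV}(Q_{i,t},Q_{i,t}^z)\le1/2$ for $i=1,2$ and all $|z|\le Lr$. Otherwise call it *resolved*.

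Suppose $r$ is unresolved at time $t-1$ and player $i\in\{1,2\}$ speaks next. Fix the past. Write $K_u$ for her kernel when $b_i=u$, and write $\lambda=\lambda_{i,t-1}$. Let $\tilde\lambda$ be the restriction of $Q_{i,t}$ to the values retained at time $t-1$. We claim that, for $|x|\le r$,

$$\mathbb E[f_{\tilde\lambda}(x)|\mathcal Y_{t-1}]-f_\lambda(x)\le128\,\mathbb E[\chi_t1_{S_t}|\mathcal Y_{t-1}].\tag{11}$$

By homogeneity, $1-\mathbb E[f_{\tilde\lambda}(x)|\mathcal Y_{t-1}]$ is the integral of the harmonic mean of the densities of $\lambda(du)K_u(dy)$ and $\lambda^x(du)K_{u+x}(dy)$. Let $p,q$ be densities of $\lambda,\lambda^x$, and let $\kappa,\kappa'$ be densities of $K_u,K_{u+x}$. For each $u$, integration in $y$ gives

$$\frac{2pq}{p+q}-\int\frac{2pq\kappa\kappa'}{p\kappa+q\kappa'}=\frac{2p^2q^2}{(p+q)^2}\int\frac{(\kappa-\kappa')^2}{p\kappa+q\kappa'}\le8\min\{p,q\}\,\mathrm H^2(K_u,K_{u+x}).$$

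The equality follows from $(p\kappa+q\kappa')(q\kappa+p\kappa')=pq(\kappa-\kappa')^2+(p+q)^2\kappa\kappa'$. Hence the left side of (11) is at most $8\int\mathrm H^2(K_u,K_{u+x})\,\alpha(du)$, where $\alpha=\lambda\wedge\lambda^x$.

For the other player $k$, put $\alpha'=Q_{k,t-1}\wedge Q_{k,t-1}^{-Lx}$, which has mass at least $1/2$. By (9), the two values $(u,v)$ and $(u+x,v-Lx)$ of $(b_i,b_k)$ give the same $b_i'$, and so the same alternative kernel. The triangle inequality yields

$$\mathrm H^2(K_u,K_{u+x})\le2\chi_t(u,v)+2\chi_t(u+x,v-Lx).$$

For $\alpha$-almost every $u$, both $u$ and $u+x$ are retained. Since $S_t^c\subseteq S_T^c$, (F2) shows that the set of $v$ for which both points lie in $S_t$ has $\alpha'$-mass at least $\frac12-\frac18-\frac18=\frac14$. Integrate over these $v$ and then over $\alpha$. Both $\alpha\otimes\alpha'$ and its image under the shift are dominated by the joint posterior. Therefore

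$$\tfrac14\int\mathrm H^2(K_u,K_{u+x})\,\alpha(du)\le4\,\mathbb E[\chi_t1_{S_t}|\mathcal Y_{t-1}],$$

which proves (11).

*Step 5: counting scales.* Put

$$r_j=\frac{2^{-j}\ell}{30L},\qquad B=\frac1{256L^2}+192\eta\le\frac1{112},\qquad N=\lfloor256L^2B\rfloor,$$

and let $W_t(j)=R_{\lambda_{1,t}}(r_j)+R_{\lambda_{2,t}}(r_j)$.

Start a counter at $0$. At each time $t=0,\dots,T$, increase it by one for as long as its value $j$ is at most $N$ and $r_j$ is resolved. Let $k_t$ be the resulting value. If the counter passes from $j$ to $j+1$ at time $t$, set $t_j=t$ and $\Gamma_j=W_t(j)-W_t(j+1)\ge0$. If it never does, set $t_j=\infty$ and $\Gamma_j=0$. Define

$$\Xi_t=W_t(k_t)+\sum_{j<k_t}\Gamma_j,$$

and freeze this nonnegative process once the counter reaches $N+1$.

Moves of the counter leave $\Xi_t$ unchanged. Its expectation has three sources.

- The prior satisfies $f(x)\le2\mathrm H^2\le\pi^2x^2/\ell^2$. The two priors thus contribute at most $\pi^2r_0^2/(3\ell^2)\le1/(256L^2)$.
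- Each message acts at a scale that is unresolved just before it is sent. By (10) and (11), messages contribute at most $128\eta$.
- By Lemma 3(a) and Step 3, discarding contributes at most $64\eta$.

The bounds on the individual increments are nonnegative, so $\mathbb E\,\Xi_\tau\le B$ for every stopping time $\tau\le T$.

On the event $t_j\le T$, the scale $r_j$ is resolved at time $t_j$. Lemma 3 then gives

$$\tfrac14\le16L^2\Gamma_j+7W_{t_j}(j+1)\le16L^2\Gamma_j+7\,\Xi_{t_j}.$$

Take expectations and average over $j=0,\dots,N$. Since $t_j\le t_N$ and $\sum_j\Gamma_j\le\Xi_T$,

$$\tfrac14\,\mathbb P(t_N\le T)\le\frac{16L^2B}{N+1}+7B\le\frac18 .$$

So with probability at least $1/2$ the counter ends at some $j\le N$. In that case $r_j$, and hence $r_N$, is unresolved at time $T$.

*Step 6: the error.* On this event, $Q=Q_{2,T}$ satisfies $\mathrm{TV}(Q,Q^z)\le1/2$ for $z=2^{-N}\ell/30$. If $\bar u$ is the mean of $Q$, then

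$$2\,\mathrm{Var}(Q)\ge\int\big[(u-\bar u)^2+(u+z-\bar u)^2\big]\,d(Q\wedge Q^z)\ge z^2/4 .$$

As in the proof of Theorem 2, player 1 estimates $a_2^*$ with mean-square error at least

$$\frac{z^2}{16(1-\rho^2)^2}\ge\frac{4^{-N}}{480^2}.$$

Finally, $N\le1+49152L^2\eta$ and $L^2\le81/(\Lambda\mu^2)$. This proves (ii). □

### D. Proof of Theorem 4

*Upper bound.* Each player broadcasts every entry of her data with independent Laplace noise of scale $\mu/\epsilon$. This is $\epsilon$-differentially private for all $\mu$-adjacent games. Everyone projects the result onto the public convex set $\mathbb D$ and solves the projected game. The equilibrium is a Lipschitz function on $\mathbb D$, which gives the bound.

*Lower bound.* Use $G,\ell,\gamma,L$ from Step 1 above. For $u,v\in[0,\ell]$, let $P_{u,v}$ be the transcript law when $b_2=u$ and $b_1=v$. Let $P'_{s,v}$ be the law when player 2 instead has weight $\rho-\gamma$ and marginal benefit $\gamma s/(1-\rho^2)$, while player 1 is unchanged. By (9), the likelihood ratio of $P_{u,v}$ to $P'_{v+Lu,\,v}$ lies in $[e^{-\epsilon},e^\epsilon]$.

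Take $0\le x\le\ell/L$ with $u+x\le\ell$, and put $s=L(u+x)$. The privacy bound applies to both pairs

$$(P_{u,Lx},\,P'_{s,Lx})\qquad\text{and}\qquad(P_{u+x,0},\,P'_{s,0}).\tag{12}$$

We first show by induction on $t$ that all the $P_{u,v}$ have the same null sets on $\mathcal Y_t$. Suppose this holds at time $t-1$ and player 2 speaks next. By (12), for almost every history, her kernels $K_u$ and $K_{u+x}$ both have the same null sets as her alternative kernel $K'_s$. Finitely many such shifts connect any two values of $u$, so the claim holds at time $t$. The case of player 1 is symmetric, and other speakers use kernels that do not depend on $(u,v)$.

By (F1), the factors of all players other than player 2 cancel in the likelihood ratios below. Since the null sets agree, we have almost everywhere

$$\frac{dP_{u,0}}{dP_{u+x,0}}=\prod_{t:\,i_t=2}\frac{dK_u}{dK'_s}\,\frac{dK'_s}{dK_{u+x}}=\frac{dP_{u,Lx}}{dP'_{s,Lx}}\cdot\frac{dP'_{s,0}}{dP_{u+x,0}}\in[e^{-2\epsilon},e^{2\epsilon}].$$

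Thus pure privacy between equivalent games forces privacy between games with different equilibria.

Apply this $k=\lfloor1/\epsilon\rfloor$ times with $x=\ell/L$. The shifts stay in $[0,\ell]$ because $L\ge4/\epsilon$. The laws $P_{0,0}$ and $P_{kx,0}$ then have likelihood ratio in $[e^{-2},e^2]$. By (F1), so do the corresponding laws of player 1's output. The two values of $a_2^*$ differ by

$$\zeta=\frac{k\ell}{L(1-\rho^2)}\ge\frac{\mu}{72(1-\rho)\epsilon}.$$

The two mean-square errors therefore sum to at least $e^{-2}\zeta^2/2$. Since $(1-\rho)^{-2}\ge\Lambda$, the lower bound follows. □

## VI. Conclusions

We studied distributed equilibrium computation when the equilibrium may be disclosed but the game behind it may not. For nonnegative networks with row sums at most $\rho$, an error floor persists under each of the three privacy notions considered, although a trusted center would have none. Under pure differential privacy with $\epsilon\le1$, the floor has the order $(\mu/\epsilon)^2$ found in [1]. Under the Kullback–Leibler budget it is exponentially small, with exact exponent $(1-\rho^2)^2\epsilon^2/((1+\rho^2)\mu^2)$ for $n\ge4$ as $\mu\to0$.

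We have not determined the exact constant for two or three players. Under approximate privacy, our lower bound requires $\epsilon^2+\delta\le10^{-6}$, and the two exponents agree in their order in $\mu$ and $\rho$ but not in their dependence on $\delta$. Algorithm 1 is tuned for the limit $\mu\to0$, and we make no claim about its performance at moderate $\mu$.

## References

[1] L. Wang, K. Ding, Y. Leng, X. Ren, and G. Shi, "Differentially private Nash equilibrium seeking in quadratic network games," *IEEE Trans. Control Netw. Syst.*, DOI 10.1109/TCNS.2024.3398729.

[2] C. Ballester, A. Calvó-Armengol, and Y. Zenou, "Who's who in networks. Wanted: The key player," *Econometrica*, vol. 74, 2006.

[3] Y. Leng, X. Dong, J. Wu, and A. Pentland, "Learning quadratic games on networks," in *Proc. ICML*, 2020.

[4] Z. Huang, S. Mitra, and N. Vaidya, "Differentially private distributed optimization," in *Proc. ICDCN*, 2015.

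[5] M. Ye, G. Hu, L. Xie, and S. Xu, "Differentially private distributed Nash equilibrium seeking for aggregative games," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[6] Y. Chen and G. Shi, "Differentially private games via payoff perturbation," arXiv:2303.11157, 2023.

[7] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design," *Automatica*, vol. 81, 2017.

[8] M. Liu, G. Farina, and A. Ozdaglar, "Differentially private equilibrium finding in polymatrix games," arXiv:2503.09538, 2025.

[9] Y. Wang and T. Başar, "Ensuring both almost sure convergence and differential privacy in Nash equilibrium seeking on directed graphs," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[10] Y. Liu, J. Wu, I. Manchester, and G. Shi, "Dynamical privacy in distributed computing, Part I: Privacy loss and PPSC mechanism," arXiv:1902.06966, 2019.

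[11] D. Kifer and A. Machanavajjhala, "No free lunch in data privacy," in *Proc. SIGMOD*, 2011.

[12] Z. Ren, L. Wang, D. Yuan, and G. Shi, "Differential privacy on affine manifolds: Geometrically confined privacy in linear dynamical systems," arXiv:2601.14725, 2026.

[13] E. Kushilevitz, "Privacy and communication complexity," *SIAM J. Discrete Math.*, vol. 5, 1992.

[14] R. Bar-Yehuda, B. Chor, E. Kushilevitz, and A. Orlitsky, "Privacy, additional information, and communication," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[15] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi, "Broadening the scope of differential privacy using metrics," in *Proc. PETS*, 2013.

[16] F. Farokhi and H. Sandberg, "Ensuring privacy with constrained additive noise by minimizing Fisher information," *Automatica*, vol. 99, 2019.

[17] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

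[18] M. Braverman, A. Garg, D. Pankratov, and O. Weinstein, "From information to exact communication," in *Proc. STOC*, 2013.

[19] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.

[20] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Proc. TCC*, 2016.

[21] P. J. Huber, *Robust Statistics*. Wiley, 1981.
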